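\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}

\title{Sharp Dimension-Uniform Discretization Rates\\ for Preconditioned Annealed Langevin Dynamics\\ on Multimodal Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler for a measure on a function space should have a cost that stays bounded as the truncation is refined. Baldassari, Garnier, S\o lna and de Hoop proved such a guarantee for the exact-linear-part discretization of preconditioned annealed Langevin dynamics on diagonal Gaussian mixtures. Under eleven summability conditions, they bound the Kullback--Leibler (KL) error at horizon $T$ and step size $h$ by $K/(8T)+C(1+T^2)h$, which gives accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ steps. For the same scheme and the same divergence, we first prove the bound $K/(8T)+C(T+T^{-1})h^2$ under three conditions that are implied by theirs. This gives $O(\varepsilon^{-2})$ steps. The constant is an explicit polynomial, no mixing assumption is made, and the component covariances need not be diagonal. We then show that, for diagonal mixtures, the error is at most $C(T^{-2}+h^2)$ as soon as the preconditioner dominates a multiple of the covariance. Both terms are attained on bimodal examples, and the condition on the preconditioner cannot be dropped. The resulting costs, uniformly in dimension, are of order $\varepsilon^{-1}$ on uniform meshes and $\varepsilon^{-1/2}$ on graded meshes.
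\end{abstract}

\section{Introduction}

In Bayesian inverse problems, the law to be sampled often lives on a function space, and an algorithm sees only its first $d$ coordinates \cite{stuart,cotter}. An error bound is informative there only if it survives the limit $d\to\infty$. When the law is also multimodal, a common strategy is annealed Langevin dynamics (ALD) \cite{song,guo}. One adds Gaussian noise to the target and runs a Langevin diffusion while the noise is removed over a time horizon $T$. Two errors arise. The diffusion lags behind the moving law, and it has to be discretized with some step size $h$.

Baldassari, Garnier, S\o lna and de Hoop controlled the first error uniformly in dimension for Gaussian mixtures \cite{bgsh-ct}, and then the second \cite{bgsh}. Their exact-linear-part (ELP) scheme solves the stiff linear part of the dynamics exactly and holds the rest of the score fixed during each step. Their main theorem gives KL accuracy $\varepsilon$ with $T\asymp\varepsilon^{-1}$ and $h\asymp\varepsilon^3$. It comes with no lower bound, which leaves the following question:

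\begin{center}
\emph{At what rate in $T$ and $h$ does the error of the ELP scheme vanish, uniformly in dimension?}
\end{center}

We study this question without changing the scheme. As in \cite{bgsh}, the scores and the initial law are exact, and the error is the KL divergence from the target to the law of the output.

In Section~\ref{sec:second}, we prove a bound of second order in $h$ (Theorem~\ref{thm:second}). It implies the theorem of \cite{bgsh} for every horizon and mesh, under strictly weaker hypotheses. It also covers non-diagonal component covariances with a common diagonal lower envelope, one of the extensions proposed in \cite{bgsh}. The proof moves the frozen drift of the non-stiff coordinates to the beginning of the step. The resulting map is invertible for every step size, and pushing the annealing path through it produces a reference process much closer to the scheme than the usual one.

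In Section~\ref{sec:sharp}, we show that these one-step errors do not accumulate when the preconditioner dominates a multiple of the covariance (Theorem~\ref{thm:sharp}). This is a design choice: every mixture and smoothing covered by \cite{bgsh} admits such a preconditioner after a shift of the origin. Proposition~\ref{prop:lower} gives a matching lower bound. The table summarizes the comparison, with $K$ defined in \eqref{eq:K} and all constants independent of $d$.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Hypotheses & KL bound & Steps for accuracy $\varepsilon$\\
\midrule
\cite[Theorem 4.1]{bgsh} & eleven series & $\frac K{8T}+C(1+T^2)h$ & $\varepsilon^{-4}$\\[2pt]
Theorem~\ref{thm:second} & three series & $\frac K{8T}+C(T+T^{-1})h^2$ & $\varepsilon^{-2}$\\[2pt]
Theorem~\ref{thm:sharp} & three series and \eqref{eq:gap} & $C(T^{-2}+h^2)$ & $\varepsilon^{-1}$; graded mesh: $\varepsilon^{-1/2}$\\
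\bottomrule
\end{tabular}
\end{center}

\paragraph{Related Work.}
The comparison of ALD with a process that follows the annealing path exactly is due to Guo, Tao and Chen \cite{guo}. Their analysis and that of \cite{cordero} give KL accuracy $\varepsilon$ in order $\varepsilon^{-3}$ steps. The divergence with its arguments exchanged is treated in \cite{nitanda}, with the same exponent, and in \cite{habring}, with steps of size $O(\varepsilon)$. For an underdamped variant and strongly log-concave paths, \cite{nagler} reaches total variation $\sqrt\varepsilon$ in $\widetilde O(\varepsilon^{-1})$ steps. These results concern other classes of targets, and their bounds depend on dimension. To our knowledge, \cite{bgsh} is the only earlier dimension-uniform discretization bound for ALD, and it is the closest work to ours.

For the Euler scheme in finite dimensions, KL bounds of order $h^2$ were proved by Mou, Flammarion, Wainwright and Bartlett \cite{mou}. They place the law of the scheme in the first argument and assume a Lipschitz drift. Here the target comes first, and the score need not be Lipschitz even for fixed $d$. Our construction uses the view of a Langevin step as a transport step followed by a diffusion \cite{wibisono}, and the forward--backward martingale decomposition of Lyons and Zheng \cite{lyons}.

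The time-uniform estimate rests on a hypercontractivity property of the discrete scheme. The route from a Harnack-type inequality to a defective inequality, and from there to a tight one, is classical \cite{glimm,aida}. It has recently been followed for diffusions without global convexity \cite{mrw,hkmr,uniform}. We combine it with the stepwise transport coupling of \cite{talagrand,dgw}, the shifted coupling of \cite{atw,ac}, and the duality between norm and entropy inequalities \cite{carlen}; see also \cite{salez}. Our contribution in that part is to carry this out for a stiff, time-dependent scheme, uniformly in $d$ and in the mesh, from a growth bound on the drift alone.

\section{Background}\label{sec:background}

This section fixes the class of targets, defines the scheme, and recalls the known bound.

\paragraph{Targets and Truncations.}
Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Fix a covariance spectrum $\sigma_j>0$, a smoothing spectrum $\lambda_j\ge0$, and a preconditioner spectrum $\gamma_j>0$. We consider targets
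\[
\rho_\star=\Law(M)*\cN(0,\Sigma),\qquad \Sigma=\Diag(\sigma_j),
\]
where $M$ is a random element of $\mathcal H$. A superscript $d$ denotes restriction to the first $d$ coordinates. For $t\in[0,T]$, put
\[
\kappa_t=1-t/T,\qquad b_{t,j}=\sigma_j+\kappa_t\lambda_j,\qquad B_t=\Diag(b_{t,j}),\qquad \Gamma=\Diag(\gamma_j).
\]
The annealing path $\rho_t^d$ is the law of $X_t^d=M^d+(B_t^d)^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $M$. Thus $\rho_T^d=\rho_\star^d$, and
\[
\nabla\log\rho_t^d(x)=-(B_t^d)^{-1}x+G_t^d(x),\qquad G_t^d(x)=(B_t^d)^{-1}\E[M^d\mid X_t^d=x].
\]

A finite or countable mixture $\sum_iw_i\cN(m_i,\Sigma_i)$ with $\Sigma_i\succeq\Sigma$ has this form: draw a label $\iota$ with law $(w_i)$, and then $M\sim\cN(m_\iota,\Sigma_\iota-\Sigma)$. We call it a \emph{diagonal mixture} if $\Sigma_i=\Diag(\sigma_{ij})$ and $\sigma_j=\inf_i\sigma_{ij}$. This is the setting of \cite{bgsh}. For diagonal mixtures we write
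\[
\delta_j=\sup_i\sigma_{ij}-\sigma_j,\qquad \overline m_j=\sup_i|m_{ij}|,\qquad \Delta m_j=\sup_{i,l}|m_{ij}-m_{lj}|.
\]

\paragraph{The ELP Scheme.}
Take a mesh $0=t_0<\dots<t_N=T$ with steps $h_n=t_{n+1}-t_n$ and largest step $h_{\max}$. The scheme starts from $Y_0^d\sim\rho_0^d$ and solves, on $[t_n,t_{n+1}]$,
\[
dY_t^d=\Gamma^d\bigl(-(B_t^d)^{-1}Y_t^d+G_{t_n}^d(Y_{t_n}^d)\bigr)\,dt+\sqrt{2\Gamma^d}\,dW_t .
\]
With $\Phi_t=\exp(-\int_t^{t_{n+1}}\Gamma^d(B_s^d)^{-1}ds)$, its transition kernel is
\begin{equation}\label{eq:kernel}
Q_n(x,\cdot)=\cN\bigl(\phi_nx+\psi_nG_{t_n}^d(x),\,q_n\bigr),\quad
\phi_n=\Phi_{t_n},\quad \psi_n=\Gamma^d\!\int_{t_n}^{t_{n+1}}\!\Phi_t\,dt,\quad q_n=2\Gamma^d\!\int_{t_n}^{t_{n+1}}\!\Phi_t^2\,dt .
\end{equation}

\paragraph{The Known Bound.}
The cost of annealing is measured by
\begin{equation}\label{eq:K}
K=\sum_{j\ge1}\frac{\lambda_j^2}{\gamma_j\sigma_j}.
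\end{equation}
For diagonal mixtures, \cite[Theorem 4.1]{bgsh} states that
\begin{equation}\label{eq:old}
\sup_{d\ge1}\KL\bigl(\rho_\star^d\,\|\,\Law(Y_T^d)\bigr)\le\frac K{8T}+C_{\rm disc}(1+T^2)h_{\max},
\end{equation}
provided that eleven series converge. For the comparison we need only the following consequence of those conditions, obtained by discarding nonnegative terms:
\begin{equation}\label{eq:oldcond}
K+\sum_{j\ge1}\left(\sigma_j+\frac{\gamma_j^2}{\sigma_j}+\frac{\gamma_j\overline m_j^2}{\sigma_j^2}+\frac{\gamma_j\delta_j^2}{\sigma_j^4}+\frac{\delta_j^2}{\sigma_j^3}+\frac{\Delta m_j^2}{\sigma_j^2}\right)<\infty .
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $\lesssim$ hides absolute constants only.

\section{A Second-Order Bound without Mixing Assumptions}\label{sec:second}

We first treat a general $M$, and then translate the result into spectral conditions.

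\paragraph{The General Estimate.}
Let $a_j=\gamma_j/\sigma_j$ be the relaxation rate of the linear part in coordinate $j$ at the final time. Put $A=\Diag(a_j)$ and $V^d=(\Gamma^d)^{1/2}(\Sigma^d)^{-1}M^d$, and define
\[
\Lambda=\sup_{d\ge1}\bigl(\E|V^d|^6\bigr)^{1/3},\qquad
\Theta=\sup_{d\ge1}\sup_{t\in[0,T]}\E\bigl\|\Cov(V^d\mid X_t^d)\,(A^d)^{1/2}\bigr\|_{\HS}^2 .
\]
The first quantity measures the size of the frozen part of the drift. The second measures how strongly that part depends on the stiff coordinates. Neither depends on $T$.

\begin{theorem}\label{thm:second}
Assume that $K$ and $\Lambda$ are finite. There is an absolute constant $c_0$ such that, for every $T>0$ and every mesh, with $h=h_{\max}$,
\[
\sup_{d\ge1}\KL\bigl(\rho_\star^d\,\|\,\Law(Y_T^d)\bigr)\le\frac K{8T}
+c_0\,Th^2\left(\Lambda^3+\min\Bigl\{\Theta,\frac{\Lambda^2}h\Bigr\}+\frac{K\Lambda^2}{T^2}\right).
\]
\end{theorem}

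The proof is in Appendix~\ref{app:second}. Taking $T=K/(4\varepsilon)$ and a uniform mesh, accuracy $\varepsilon$ is reached with
\[
N\lesssim1+\frac{K\Lambda}\varepsilon+\frac{K^{3/2}(\Lambda^3+\Theta)^{1/2}}{\varepsilon^2}
\]
steps. If $\Theta=\infty$, the theorem still gives $O(\varepsilon^{-3})$ steps. No Poincar\'e or log-Sobolev constant enters. In particular, the cost grows only polynomially with the separation of the modes.

\paragraph{Spectral Conditions.}
For diagonal mixtures, it suffices to check $K<\infty$ and the convergence of
\[
\Lambda_0=\sum_{j\ge1}\gamma_j\frac{\overline m_j^2+\delta_j}{\sigma_j^2},\qquad
\Theta_0=\sum_{j\ge1}\frac{\gamma_j^2}{\sigma_j}\left(\frac{\Delta m_j^2}{\sigma_j^2}+\frac{\gamma_j\delta_j^2}{\sigma_j^4}\right).
\]
This is the content of the next proposition, proved in Appendix~\ref{app:spectral}.

\begin{proposition}\label{prop:spectral}
\textup{(a)} For a diagonal mixture, $\Lambda\lesssim\Lambda_0$ and $\Theta\lesssim(1+\Lambda_0)\Theta_0+\Lambda_0^3$.

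\textup{(b)} Under \eqref{eq:oldcond}, the series $K,\Lambda_0,\Theta_0$ are finite. They remain finite if the origin is moved to one of the means and $\gamma_j$ is replaced by $\max\{\gamma_j,\sigma_j\}$.

\textup{(c)} For a mixture with arbitrary covariances $\Sigma_i\succeq\Sigma$, we have $\Lambda\lesssim\Lambda_1$ and $\Theta\lesssim\Lambda_1\Lambda_2$, where
\[
\Lambda_k=\sup_i\sum_{j\ge1}a_j^k\,\frac{m_{ij}^2+\langle e_j,\Sigma_ie_j\rangle-\sigma_j}{\sigma_j},\qquad k=1,2.
\]
\end{proposition}

Since $h\le T$, we have $(T+T^{-1})h^2\le(1+T^2)h$. Theorem~\ref{thm:second} and parts (a) and (b) therefore imply \eqref{eq:old}.

\paragraph{Beyond the Damping Requirement.}
In $\Lambda_0$ and $\Theta_0$, the preconditioner is always multiplied by a mean or a covariance difference. The requirement $\sum_j\gamma_j^2/\sigma_j<\infty$ of \eqref{eq:oldcond} has disappeared. Consider the Brownian-type spectra
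\[
\sigma_j=\lambda_j=j^{-2},\qquad \overline m_j=O(j^{-4}),\qquad \delta_j=O(j^{-6}).
\]
No preconditioner satisfies \eqref{eq:oldcond}, because the arithmetic--geometric mean inequality gives $\gamma_j^2/\sigma_j+2\lambda_j^2/(\gamma_j\sigma_j)\ge3j^{-2/3}$. Yet $K,\Lambda_0,\Theta_0$ are finite for $\gamma_j\equiv1$. Both Theorem~\ref{thm:second} and Theorem~\ref{thm:sharp} below apply to this example.

\section{Sharp Time-Uniform Rates}\label{sec:sharp}

Theorem~\ref{thm:second} adds up an error of order $T^{-2}+h^2$ per unit time. We now show that only the most recent errors matter, provided that no coordinate relaxes arbitrarily slowly:
\begin{equation}\label{eq:gap}
a_*:=\inf_{j\ge1}\frac{\gamma_j}{\sigma_j}>0 .
\end{equation}
Since $Ka_j\ge(\lambda_j/\sigma_j)^2$, this is automatic when $K<\infty$ and $\inf_j\lambda_j/\sigma_j>0$, as in Proposition~4.1 and the experiment of \cite{bgsh}. Under \eqref{eq:oldcond}, it can always be arranged by Proposition~\ref{prop:spectral}(b).

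\paragraph{The Upper Bound.}
The following theorem is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Consider a diagonal mixture with $K,\Lambda_0,\Theta_0<\infty$, and assume \eqref{eq:gap}. There are constants $c,C,C'>0$, depending only on $K,\Lambda_0,\Theta_0,a_*$, such that for every $T\ge1$, every mesh with $h_{\max}\le1$, and every $n\le N$,
\begin{equation}\label{eq:memory}
\sup_{d\ge1}\KL\bigl(\rho_{t_n}^d\,\|\,\Law(Y_{t_n}^d)\bigr)\le C\Bigl(\frac1{T^2}+\sum_{k<n}e^{-c(t_n-t_k)}h_k^3\Bigr).
\end{equation}
In particular,
\[
\sup_{d\ge1}\KL\bigl(\rho_\star^d\,\|\,\Law(Y_T^d)\bigr)\le C'\Bigl(\frac1{T^2}+h_{\max}^2\Bigr).
\]
\end{theorem}

A uniform mesh with $h=1/T$ thus has error $O(1/N)$. A graded mesh does better. Let $T$ be an integer, and divide $[T-i-1,T-i]$ into $\lceil e^{-ci/4}T\rceil$ equal steps for $0\le i<T$. Then $N=O(T)$, and the sum in \eqref{eq:memory} for $n=N$ is at most $T^{-2}\sum_ie^{-ci/2}$. The error is therefore $O(1/N^2)$.

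\paragraph{Matching Lower Bounds.}
Both rates are attained on the simplest multimodal targets, including the one simulated in \cite{bgsh}. The next two propositions are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $\rho_\star=\sum_iw_i\cN(m_{i1}e_1,\Sigma)$, where the $m_{i1}$ are bounded and not all equal. Assume $\lambda_2>0$, $K<\infty$ and \eqref{eq:gap}. There are $c,h_*>0$ such that the following holds for all $d\ge2$ and $T\ge1$. On every mesh, $\KL(\rho_\star^d\,\|\,\Law(Y_T^d))\ge c/T^2$. On a uniform mesh with step $h\le h_*$,
\[
\KL\bigl(\rho_\star^d\,\|\,\Law(Y_T^d)\bigr)\ge c\Bigl(\frac1{T^2}+h^2\Bigr).
\]
\end{proposition}

On uniform meshes with $h\le h_*$, the error is thus at least $2ch/T=2c/N$. On any mesh with $h_{\max}\le1$ we have $N\ge T$, so the error is at least $c/N^2$.

Finally, \eqref{eq:gap} cannot be weakened. For every preconditioner that violates it, the rate $1/T$ of Theorem~\ref{thm:second} is optimal in general, up to logarithms.

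\begin{proposition}\label{prop:nogap}
Let $\rho_\star=\cN(0,\Sigma)$ and $\inf_j\gamma_j/\sigma_j=0$. There are a smoothing spectrum with $\lambda_j\le\sigma_j$ and $K<\infty$, and horizons $T_k\to\infty$, such that on every mesh
\[
\sup_{d\ge1}\KL\bigl(\rho_\star^d\,\|\,\Law(Y_{T_k}^d)\bigr)\gtrsim\frac1{T_k\log^2T_k}.
\]
\end{proposition}

\section{Discussion and Future Work}

We showed that the KL error of the ELP scheme is of second order in the step size, uniformly in dimension. Under \eqref{eq:gap}, its worst-case order is exactly $T^{-2}+h^2$. For the design of the preconditioner, this gives two rules. It should dominate a multiple of the covariance, and it needs damping only relative to the means and the covariance differences.

The two upper bounds serve different purposes. Theorem~\ref{thm:sharp} identifies the rate for a fixed target. Its constants come from a mixing argument, and the proof gives no polynomial control of them in the separation of the modes. Theorem~\ref{thm:second} has polynomial constants and is the relevant bound for well-separated modes at moderate accuracy.

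Several questions remain open. We do not know whether the factor $T$ in front of $h^2$ can be removed without \eqref{eq:gap}, or whether $\Theta<\infty$ is needed for second order. Theorem~\ref{thm:sharp} uses diagonal component covariances. Both theorems assume that the lower envelope, the smoothing and the preconditioner commute, and neither treats approximate scores.

\appendix

\section{Proofs of Section \ref{sec:second}}

In both appendices we fix $d$ and omit it from the notation.

\subsection{Proof of Theorem \ref{thm:second}}\label{app:second}

Write $\alpha\otimes Q$ for the joint law $\alpha(dx)Q(x,dy)$. We shall prove that each step of the scheme can be corrected, at a small entropy cost, so that it follows the annealing path exactly.

\begin{proposition}\label{prop:step}
For every $n$ there is a Markov kernel $\widehat Q_n$ with $\rho_{t_n}\widehat Q_n=\rho_{t_{n+1}}$ such that, with $h=h_n$,
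\[
\KL(\rho_{t_n}\otimes\widehat Q_n\,\|\,\rho_{t_n}\otimes Q_n)\le
h\left[\frac K{8T^2}+c_0h^2\Bigl(\Lambda^3+\min\Bigl\{\Theta,\frac{\Lambda^2}h\Bigr\}+\frac{K\Lambda^2}{T^2}\Bigr)\right].
\]
\end{proposition}

The chain with initial law $\rho_0$ and kernels $\widehat Q_n$ ends at $\rho_\star$. By the chain rule and data processing, $\KL(\rho_\star\|\Law(Y_T))$ is at most the sum of these costs. The bracket is nondecreasing in $h$, so Theorem~\ref{thm:second} follows.

To prove the proposition, we give a new interpolation of one step, build a reference process adapted to it, and estimate the difference of their drifts.

\paragraph{Reductions and Notation.}
The change of variables $x\mapsto\Gamma^{-1/2}x$ replaces $(\sigma_j,\lambda_j,\gamma_j,M_j)$ by $(\sigma_j/\gamma_j,\lambda_j/\gamma_j,1,M_j/\sqrt{\gamma_j})$. It maps the scheme to the scheme and preserves $A,V,K,\Lambda,\Theta$. We therefore take $\Gamma=I$, so that $A=\Sigma^{-1}$, $V=AM$ and $K=\sum_j\lambda_j^2a_j$. We also assume that $M$ is bounded, and remove this assumption at the end.

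Define the diagonal matrices
\[
A_t=B_t^{-1},\qquad P_t=A_tA^{-1}\preceq I,\qquad D_t=\Diag\bigl(\lambda_j/(Tb_{t,j})\bigr).
\]
They satisfy $\partial_tA_t=D_tA_t$ and $\partial_tP_t=D_tP_t$. Put
\[
g_t(x)=\E[V\mid X_t=x],\qquad H_t(x)=\Cov(V\mid X_t=x),\qquad U=V-g_t(X_t).
\]
Then $G_t=P_tg_t$, and the score is $s_t(x)=-A_tx+G_t(x)$. Inside an expectation, a field written without an argument is evaluated at $X_t$. By Jensen's inequality,
\[
\E|G_t|^2\le\Lambda,\qquad \E(\Tr H_t)^3\le\Lambda^3,\qquad \E|U|^6\le64\Lambda^3 .
\]
The conditional law of $M$ given $X_t=x$ is proportional to
\begin{equation}\label{eq:posterior}
\exp\bigl(-\tfrac12(x-m)^\top A_t(x-m)\bigr)\Law(M)(dm).
\end{equation}
Differentiating, with $\nabla g_t$ denoting the Jacobian matrix, gives
\begin{equation}\label{eq:derivs}
\nabla g_t=H_tP_t,\qquad \partial_lH_t(x)=\E[UU^\top(P_tU)_l\mid X_t=x].
\end{equation}
As $M$ is bounded, $g_t$ and its spatial derivatives are bounded, and $\partial_tg_t$ grows at most linearly.

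The heat equation for $\rho_t$ reads $\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0$ with $u_t=\frac12D_tB_ts_t$. We write $\dot g_t=\partial_tg_t+(\nabla g_t)u_t$ for the derivative of $g_t$ along this flow.

\begin{lemma}\label{lem:transport}
We have $\E|u_t|^2\le K/(4T^2)$ and $\E|\dot g_t|^2\lesssim K\Lambda^2/T^2$.
\end{lemma}

\begin{proof}
The vector $\zeta=D_t(X_t-M)$ is centered Gaussian, with $\E|\zeta|^2=\Tr(D_t^2B_t)\le K/T^2$. Since $u_t(X_t)=-\frac12\E[\zeta\mid X_t]$, the first bound follows.

Write $\overline M=\E[M\mid X_t=x]$, so that $u_t(x)=\frac12D_t(\overline M-x)$. Applying $\partial_t+u_t\cdot\nabla_x$ to the exponent in \eqref{eq:posterior} gives
\[
-\tfrac12(x-m)^\top D_tA_t(x-m)-u_t^\top A_t(x-m)=\tfrac12(x-m)^\top D_tA_t(m-\overline M).
\]
At $(x,m)=(X_t,M)$ this equals $\frac12\zeta\cdot P_tU$. Hence $\dot g_t(X_t)=\frac12\E[U\,(\zeta\cdot P_tU)\mid X_t]$. H\"older's inequality gives $\E|\dot g_t|^2\le\frac14\|U\|_{L^6}^4\|\zeta\|_{L^6}^2$, and $\|\zeta\|_{L^6}^2\lesssim\E|\zeta|^2$.
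\end{proof}

\paragraph{A New Interpolation of One Step.}
Fix $n$ and write $h=h_n$. Time integrals without limits run over $[t_n,t_{n+1}]$. Call coordinate $j$ \emph{stiff} if $ha_j>1$, and let $\Pi$ be the projection on the stiff coordinates. Define the diagonal matrices
\[
R_t=(I-\Pi)\,\Phi_t^{-1}\int_t^{t_{n+1}}\Phi_s\,ds,\qquad
\Psi_t=\Pi\,\Phi_t\Bigl(\int\Phi_s^2\,ds\Bigr)^{-1}\int\Phi_s(A_sB_{t_n}-I)\,ds .
\]
We have $\partial_t\Phi_t=A_t\Phi_t$, and $\Phi_{s,j}/\Phi_{t,j}\le e^{(s-t)/h}$ for $s\ge t$ in the non-stiff coordinates. Therefore
\begin{equation}\label{eq:R}
\partial_tR_t+A_tR_t=-(I-\Pi),\qquad R_{t_{n+1}}=0,\qquad 0\preceq R_t\preceq2h(I-\Pi).
\end{equation}

\begin{lemma}\label{lem:interp}
Given $x$, let $Z_{t_n}=x+R_{t_n}G_{t_n}(x)$ and
\begin{equation}\label{eq:Z}
dZ_t=\bigl(-A_tZ_t+\Pi P_tg_{t_n}(x)-\Psi_tG_{t_n}(x)\bigr)\,dt+\sqrt2\,dW_t .
\end{equation}
Then $Z_{t_{n+1}}\sim Q_n(x,\cdot)$. Moreover, for every $j$,
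\[
(R_{t,j}D_{t,j})^2\le\frac{4hK}{T^2},\qquad \int\Psi_{t,j}^2\,dt\le\frac{2h^2K}{T^2}.
\]
\end{lemma}

\begin{proof}
The vector $Z_{t_{n+1}}$ is Gaussian with covariance $q_n$. Since $P_tg_{t_n}=A_tB_{t_n}G_{t_n}$, its mean is
\[
\phi_nx+\Bigl(\phi_nR_{t_n}+\int\Phi_t(\Pi A_tB_{t_n}-\Psi_t)\,dt\Bigr)G_{t_n}(x)
=\phi_nx+\bigl((I-\Pi)\psi_n+\Pi\psi_n\bigr)G_{t_n}(x).
\]
This agrees with \eqref{eq:kernel}. In a non-stiff coordinate, $(R_{t,j}D_{t,j})^2\le4h^2\lambda_j^2a_j^2/T^2\le4hK/T^2$.

Next, $0\le A_{s,j}b_{t_n,j}-1\le A_{s,j}\lambda_jh/T$ and $\int A_{s,j}\Phi_{s,j}\,ds=1-\phi_{n,j}$. Also, $2a_j\int\Phi_{s,j}^2\,ds\ge1-\phi_{n,j}^2$. Hence
\[
\int\Psi_{t,j}^2\,dt\le\frac{\lambda_j^2h^2}{T^2}\,\frac{2a_j(1-\phi_{n,j})^2}{1-\phi_{n,j}^2}\le\frac{2h^2K}{T^2}.\qedhere
\]
\end{proof}

\paragraph{The Reference Process.}
Define
\[
F_t(x)=x+R_tG_t(x),\qquad J_t=\nabla F_t=I+R_tP_tH_tP_t .
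\]
Because $H_t\succeq0$, we have $\det J_t=\det(I+R_t^{1/2}P_tH_tP_tR_t^{1/2})\ge1$. Since $F_t(x)-x$ is bounded, $F_t$ is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism. Both $J_t$ and $J_t^{-1}$ are bounded.

Let $\bar\rho_t=(F_t)_\#\rho_t$ and $\bar s_t=\nabla\log\bar\rho_t$. Then $\partial_t\bar\rho_t+\nabla\cdot(\bar\rho_t\bar u_t)=0$, where
\begin{equation}\label{eq:ubar}
\bar u_t\circ F_t=\partial_tF_t+J_tu_t=u_t+(\partial_tR_t)G_t+R_t(D_tG_t+P_t\dot g_t).
\end{equation}
Let $\widehat Z$ solve
\[
d\widehat Z_t=(\bar s_t+\bar u_t)(\widehat Z_t)\,dt+\sqrt2\,dW_t,\qquad \widehat Z_{t_n}\sim\bar\rho_{t_n}.
\]
The drift is smooth with linear growth, so the Fokker--Planck equation has a unique probability solution \cite[Chapter 9]{bkrs}. This solution is $\bar\rho_t$. Thus $\widehat X_t=F_t^{-1}(\widehat Z_t)$ has law $\rho_t$, and $\widehat X_{t_{n+1}}=\widehat Z_{t_{n+1}}$.

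With $x=\widehat X_{t_n}$, the processes $\widehat Z$ and $Z$ start at the same point. Let $\beta_t$ be the drift of $\widehat Z$ minus the drift in \eqref{eq:Z} evaluated at $\widehat Z_t$, and put $r_t=\bar s_t\circ F_t-s_t$. By \eqref{eq:R}, \eqref{eq:ubar} and $s_t(x)+A_tx=G_t(x)$,
\begin{equation}\label{eq:beta}
\beta_t=\bigl(u_t+r_t+R_tD_tG_t+R_tP_t\dot g_t\bigr)(\widehat X_t)
+\Pi P_t\bigl(g_t(\widehat X_t)-g_{t_n}(\widehat X_{t_n})\bigr)+\Psi_tG_{t_n}(\widehat X_{t_n}).
\end{equation}
The increment of $g$ is typically of size $\sqrt h$, which is why \eqref{eq:old} is of first order. In \eqref{eq:beta} it appears only in the stiff coordinates. The price is the score defect $r_t$.

\paragraph{Score Defect and Stiff Increment.}
Let $\Omega=\Diag(\min\{a_j,1/h\})$. Since $\|H_t\|_{\HS}\le\Tr H_t$,
\begin{equation}\label{eq:Xi}
\Xi_t:=\Lambda^3+\E\|H_t\Omega^{1/2}\|_{\HS}^2\le\Lambda^3+\min\{\Theta,\Lambda^2/h\}.
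\end{equation}

\begin{lemma}\label{lem:score}
We have $\E\|\Pi(\nabla g_t)J_t^{-1}\|_{\HS}^2\lesssim h\,\Xi_t$ and $\E|r_t|^2\lesssim h^2\,\Xi_t$.
\end{lemma}

\begin{proof}
We omit the index $t$, except on $A_t$. Put
\[
L=PH^{1/2},\qquad S=L^\top RL\succeq0,\qquad \widetilde H=H^{1/2}(I+S)^{-1}H^{1/2},\qquad E=J^{-\top}-I .
\]
From $J^\top=I+LL^\top R$ we get $J^{-\top}L=L(I+S)^{-1}$. Together with \eqref{eq:derivs}, this gives
\[
(\nabla g)J^{-1}=\widetilde HP,\qquad E=-P\widetilde HPR .
\]
Now $H-\widetilde H=H^{1/2}S(I+S)^{-1}H^{1/2}\succeq0$. In operator norm, $\|S(I+S)^{-1}\|\le\|S\|^{1/2}\le(2h\Tr H)^{1/2}$. Therefore
\[
\|\widetilde H\Omega^{1/2}\|_{\HS}\le\|H\Omega^{1/2}\|_{\HS}+h^{-1/2}\Tr(H-\widetilde H)\le\|H\Omega^{1/2}\|_{\HS}+\sqrt2\,(\Tr H)^{3/2},
\]
and $\E\|\widetilde H\Omega^{1/2}\|_{\HS}^2\lesssim\Xi_t$. The inequality $\Pi\preceq h^{1/2}\Omega^{1/2}$ between diagonal matrices proves the first claim. Similarly, $PRA_t^{1/2}\preceq2h\,\Omega^{1/2}$ gives
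\begin{equation}\label{eq:E0}
\E\|EA_t^{1/2}\|_{\HS}^2\lesssim h^2\,\Xi_t .
\end{equation}

We next bound the derivatives of $E$. The matrix
\[
\widetilde R:=RJ^{-\top}=R^{1/2}(I+R^{1/2}LL^\top R^{1/2})^{-1}R^{1/2}
\]
is symmetric, with norm at most $2h$. By \eqref{eq:derivs},
\[
\partial_lE=-J^{-\top}P(\partial_lH)P\widetilde R=-\E\bigl[(J^{-\top}PU)(\widetilde RPU)^\top(PU)_l\mid X\bigr].
\]
Moreover, $\E[|J^{-\top}PU|^2\mid X]=\|L(I+S)^{-1}\|_{\HS}^2\le\Tr H=\E[|U|^2\mid X]$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:E1}
\sum_l\|\partial_lE\|_{\HS}^2\le4h^2\,\E[|U|^2\mid X]\,\E[|U|^4\mid X]\le4h^2\,\E[|U|^6\mid X].
\end{equation}

By the change-of-variables formula, $\bar s\circ F=J^{-\top}(s-\nabla\log\det J)$. The rows of the cofactor matrix $(\det J)J^{-\top}$ are divergence free. Hence the $k$th coordinate of $r$ is $\nabla\cdot E_k+E_k\cdot s$, where $E_k$ is the $k$th row of $E$. For a smooth vector field $v$ that is bounded together with its derivatives, two integrations by parts give
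\[
\E(\nabla\cdot v+v\cdot s)^2=\E\bigl[\Tr((\nabla v)^2)-v^\top(\nabla s)v\bigr]\le\E\bigl[\|\nabla v\|_{\HS}^2+v^\top A_tv\bigr].
\]
The inequality uses $-\nabla s=A_t-PHP\preceq A_t$. Take $v=E_k$, sum over $k$, and apply \eqref{eq:E0} and \eqref{eq:E1}.
\end{proof}

The next lemma bounds the stiff increment without estimating the drift of $\widehat Z$. This is why no summability condition on the linear drift is needed.

\begin{lemma}\label{lem:increment}
For $t\in[t_n,t_{n+1}]$,
\[
\E\bigl|\Pi\bigl(g_t(\widehat X_t)-g_{t_n}(\widehat X_{t_n})\bigr)\bigr|^2\lesssim h\int\Xi_s\,ds+\frac{h^2K\Lambda^2}{T^2}.
\]
\end{lemma}

\begin{proof}
Let $f_t=\Pi g_t\circ F_t^{-1}$. By the chain rule,
\[
(\nabla f_t)\circ F_t=\Pi(\nabla g_t)J_t^{-1},\qquad \bigl(\partial_tf_t+(\nabla f_t)\bar u_t\bigr)\circ F_t=\Pi\dot g_t .
\]
Consider a diffusion with noise $\sqrt2\,dW$, marginal densities $p_t$, and drift $b_t$ of finite energy $\E\int|b_t|^2dt$. Its time reversal is a diffusion with the same noise level and drift $-b_t+2\nabla\log p_t$ \cite{follmer}. For $\widehat Z$, the reversed drift is thus $\bar s_t-\bar u_t$.

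Apply It\^o's formula to $f$ in both directions of time and subtract, as in \cite{lyons}. The terms $\Delta f+(\nabla f)\bar s$ cancel, leaving
\[
f_t(\widehat Z_t)-f_{t_n}(\widehat Z_{t_n})=\int_{t_n}^t\Pi\dot g_s(\widehat X_s)\,ds+\tfrac12(\mathcal M-\mathcal M').
\]
Here $\mathcal M$ and $\mathcal M'$ are the forward and backward stochastic integrals. Each has second moment $2\int_{t_n}^t\E\|\nabla f_s(\widehat Z_s)\|_{\HS}^2\,ds$. Lemmas~\ref{lem:transport} and~\ref{lem:score} conclude the proof.
\end{proof}

\paragraph{Entropy Estimate and Conclusion.}
\begin{proof}[Proof of Proposition~\ref{prop:step}]
Insert Lemmas~\ref{lem:transport}--\ref{lem:increment} into \eqref{eq:beta}:
\[
\int\E|\beta_t-u_t(\widehat X_t)|^2\,dt\lesssim h^2\int\Xi_t\,dt+\frac{hK}{T^2}\,(h\Lambda+h^2\Lambda^2).
\]
Given $x=\widehat X_{t_n}$, the process $\widehat Z$ solves the linear equation \eqref{eq:Z} with $W$ replaced by $W+2^{-1/2}\int_{t_n}^{\cdot}\beta_s\,ds$. A Brownian motion with an adapted drift $b$ has relative entropy at most $\frac12\E\int|b_t|^2dt$ with respect to Wiener measure \cite[Proposition 1]{lehec}. Let $\pi$ be the law of $(\widehat X_{t_n},\widehat X_{t_{n+1}})$. By Lemma~\ref{lem:interp} and data processing,
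\[
\KL(\pi\,\|\,\rho_{t_n}\otimes Q_n)\le\frac14\int\E|\beta_t|^2\,dt\le\frac13\int\E|u_t|^2\,dt+\int\E|\beta_t-u_t(\widehat X_t)|^2\,dt .
\]
The first term on the right is at most $hK/(12T^2)$. For any constant $c$, we have $ch\Lambda\le\frac1{24}+6c^2h^2\Lambda^2$. Hence, for an absolute $c_0$,
\begin{equation}\label{eq:stepbound}
\KL(\pi\,\|\,\rho_{t_n}\otimes Q_n)\le\frac{hK}{8T^2}+c_0\Bigl(h^2\int\Xi_t\,dt+\frac{h^3K\Lambda^2}{T^2}\Bigr).
\end{equation}
Disintegrating $\pi=\rho_{t_n}\otimes\widehat Q_n$ and using \eqref{eq:Xi} proves the proposition for bounded $M$.

In general, condition $M$ on $\{|M|\le k\}$ and mark the resulting objects with a superscript $k$. Since $d$ is fixed, \eqref{eq:stepbound} holds for $\pi^k$ with $\Lambda^3$ replaced by $\E[|V|^6\mid|M|\le k]$, whose limit is at most $\Lambda^3$. As $k\to\infty$, the functions $\rho_t^k,G_t^k,H_t^k$ converge pointwise by \eqref{eq:posterior}. By Scheff\'e's lemma, $\rho_t^k\to\rho_t$ and $\rho^k_{t_n}\otimes Q_n^k\to\rho_{t_n}\otimes Q_n$ in total variation. Once $\mathbb P(|M|\le k)\ge\frac12$,
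\[
\rho_t^k(x)\|H_t^k(x)\|_{\HS}^2\le2\rho_t(x)\,\E[|V|^4\mid X_t=x],
\]
so dominated convergence applies to the right side of \eqref{eq:stepbound}. The laws $\pi^k$ are tight, and any limit point couples $\rho_{t_n}$ and $\rho_{t_{n+1}}$. By joint lower semicontinuity of relative entropy, it satisfies \eqref{eq:stepbound}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spectral}}\label{app:spectral}

Let $V'$ be a random vector with $\|V'\|_{L^4}^2\le\Lambda$, and let $v$ be deterministic. We can write $\Cov(V'\mid X_t)=\E[(V'-\E[V'\mid X_t])(V'-v)^\top\mid X_t]$. The Jensen and Cauchy--Schwarz inequalities then give
\begin{equation}\label{eq:covbound}
\E\|\Cov(V'\mid X_t)A^{1/2}\|_{\HS}^2\le4\Lambda\,\|A^{1/2}(V'-v)\|_{L^4}^2 .
\end{equation}

(a) By Minkowski's inequality, $\|V\|_{L^6}^2\le\sum_j\|V_j\|_{L^6}^2\lesssim\Lambda_0$. Put $V'=\E[V\mid X_t,\iota]$. Then
\[
\Cov(V\mid X_t)=\E[\Cov(V\mid X_t,\iota)\mid X_t]+\Cov(V'\mid X_t).
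\]
The first matrix is diagonal, with entries in $[0,\gamma_j\delta_j/\sigma_j^2]$. After multiplication by $A^{1/2}$, its squared norm is at most $\sum_j\gamma_j^3\delta_j^2/\sigma_j^5\le\Theta_0$. For the second matrix, Gaussian conditioning gives
\begin{equation}\label{eq:condmean}
\E[M_j\mid X_t,\iota]=m_{\iota j}+\frac{\sigma_{\iota j}-\sigma_j}{\sigma_{\iota j}+\kappa_t\lambda_j}\,(X_{t,j}-m_{\iota j}).
\end{equation}
Given $\iota$, the last term is centered Gaussian with variance at most $\delta_j^2/\sigma_j$. Take $v=\Gamma^{1/2}\Sigma^{-1}m_i$ for any fixed $i$. Minkowski's inequality yields
\[
\|A^{1/2}(V'-v)\|_{L^4}^2\lesssim\sum_j\frac{\gamma_j^2}{\sigma_j^3}\Bigl(\Delta m_j^2+\frac{\delta_j^2}{\sigma_j}\Bigr)\le\Theta_0+\Lambda_0^2,
\]
and \eqref{eq:covbound} completes the proof of (a).

(b) Under \eqref{eq:oldcond}, the sequence $\gamma_j^2/\sigma_j$ is bounded, so $\Theta_0<\infty$. Also $\Lambda_0<\infty$, because
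\[
\sum_j\frac{\gamma_j\delta_j}{\sigma_j^2}\le\Bigl(\sum_j\frac{\gamma_j^2}{\sigma_j}\Bigr)^{1/2}\Bigl(\sum_j\frac{\delta_j^2}{\sigma_j^3}\Bigr)^{1/2}.
\]
It remains to check that the stated changes preserve \eqref{eq:oldcond}. The series $K$ can only decrease. The series $\sum_j\gamma_j^2/\sigma_j$ and $\sum_j\gamma_j\delta_j^2/\sigma_j^4$ increase by at most $\sum_j\sigma_j$ and $\sum_j\delta_j^2/\sigma_j^3$, respectively. After the shift, $\overline m_j\le\Delta m_j$. The new $\gamma_j$ are bounded, so $\sum_j\gamma_j\overline m_j^2/\sigma_j^2$ is finite.

(c) Apply Minkowski's inequality conditionally on $\iota$. This gives $\|V\|_{L^6}^2\lesssim\Lambda_1$ and $\|A^{1/2}V\|_{L^4}^2\lesssim\Lambda_2$. Now use \eqref{eq:covbound} with $V'=V$ and $v=0$. \qed

\section{Proofs of Section \ref{sec:sharp}}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We show that the scheme is hypercontractive with respect to its own marginals, over a time window of fixed length. By duality, each such window halves the error inherited from the past. Proposition~\ref{prop:step} bounds the error created within the window.

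We return to the original variables. The letters $c,C$ denote positive constants that depend only on $K,\Lambda_0,\Theta_0,a_*$ and may change from line to line. Until the last paragraph we assume $T\ge T_0$, where $T_0$ is such a constant, chosen below. We write $\cW_2$ for the quadratic Wasserstein distance.

\paragraph{The Normalized Chain.}
The hypotheses give
\[
\frac{\lambda_j}{\gamma_j}\le\sqrt{K/a_*},\qquad c\le\frac{\gamma_j}{b_{t,j}}\le a_j,\qquad \sum_j\frac{\overline m_j^2+\delta_j}{\sigma_j}\le\frac{\Lambda_0}{a_*}.
\]
In particular, $\theta_j:=\delta_j/(\sigma_j+\delta_j)\le1-c$. Put
\[
\omega_j=1-\frac{\lambda_j}{2T\gamma_j},\qquad \vartheta_j=\frac{\theta_j}{\omega_j},\qquad \mu_j=\frac{2\overline m_j}{\sqrt{\sigma_j}}.
\]
Choose $T_0$ so that $\omega_j\ge\frac12$ and $\vartheta_j\le1-c$ for all $j$ and $T\ge T_0$. Then $\sum_ja_j(\vartheta_j^2+\mu_j^2)\le C$. From now on, $Z$ denotes the normalized chain
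\[
Z_{n,j}=(\omega_j/b_{t_n,j})^{1/2}\,Y_{t_n,j}.
\]
We write $\nu_n=\Law(Z_n)$, keep the notation $Q_n$ for its kernels, and put $Q_{m,n}=Q_m\cdots Q_{n-1}$. Relative entropies are unaffected by this rescaling.

\begin{lemma}\label{lem:normal}
The normalized chain has the form
\begin{equation}\label{eq:chain}
Z_{n+1}=\varphi_nZ_n+\eta_nv_n(Z_n)+(I-\varphi_n^2)^{1/2}\xi_n,\qquad \eta_n=I-\varphi_n,
\end{equation}
with independent standard Gaussian vectors $\xi_n$ and diagonal matrices $0\prec\varphi_n\prec I$. For all $n$ and $j$,
\[
ch_n\le\eta_{n,j}\le a_jh_n,\qquad |v_{n,j}(z)|\le\vartheta_j|z_j|+\mu_j,\qquad \E Z_{n,j}^2\le C .
\]
\end{lemma}

\begin{proof}
We omit the index $j$. Integrating $\partial_t\log b_t=-\lambda/(Tb_t)$ gives $\Phi_t\,(b_t/b_{t_{n+1}})^{1/2}=\Phi_t^\omega$. The linear coefficient is therefore $\varphi_n=\phi_n^\omega$. The bounds on $\eta_n$ follow from $c\le\omega\gamma/b_t\le a$ and $h_n\le1$. Since $\partial_t\Phi_t^\omega=(\omega\gamma/b_t)\Phi_t^\omega$,
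\[
\frac{\omega q_n}{b_{t_{n+1}}}=\int_{t_n}^{t_{n+1}}\frac{2\omega\gamma}{b_t}\Phi_t^{2\omega}\,dt=1-\varphi_n^2,\qquad
\frac{\psi_n}{\sqrt{b_{t_n}b_{t_{n+1}}}}=\int_{t_n}^{t_{n+1}}\frac{\gamma\,\Phi_t^\omega}{\sqrt{b_tb_{t_n}}}\,dt\le\frac{\eta_n}\omega .
\]
By \eqref{eq:condmean}, $|b_{t,j}G_{t,j}(y)|\le\theta_j|y_j|+\overline m_j$. These facts give \eqref{eq:chain} and the bound on $v_n$.

It follows that $|\varphi_nZ_n+\eta_nv_n|\le(1-c\eta_n)|Z_n|+\eta_n\mu$ in each coordinate. We use the convexity inequality
\begin{equation}\label{eq:convex}
((1-\epsilon)x+y)^2\le(1-\epsilon)x^2+y^2/\epsilon,\qquad 0<\epsilon\le1 .
\end{equation}
Since $1-\varphi_n^2\le2\eta_n$ and $\mu\le C$, it gives $\E Z_{n+1}^2\le(1-c\eta_n)\E Z_n^2+C\eta_n$. Finally, $\E Z_0^2\le1+(\overline m^2+\delta)/\sigma\le C$, and the moment bound follows by induction.
\end{proof}

\paragraph{Transport and Regularization Estimates.}
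We compare $Z$ with an arbitrary Markov chain $\widehat Z$, with kernels $\widehat Q_k$, defined on some range of indices. Put
\[
\mathsf e_k=\E\KL\bigl(\widehat Q_k(\widehat Z_k,\cdot)\,\|\,Q_k(\widehat Z_k,\cdot)\bigr),\qquad
\mathsf w_k=\cW_2^2(\Law(\widehat Z_k),\nu_k),\qquad
\mathsf H_k=\KL(\Law(\widehat Z_k)\,\|\,\nu_k).
\]
Define $\widehat\xi_k$ so that $\widehat Z$ satisfies \eqref{eq:chain} with $\widehat\xi_k$ in place of $\xi_k$. Then $\mathsf e_k$ is the mean relative entropy of $\Law(\widehat\xi_k\mid\widehat Z_k)$ with respect to $\cN(0,I)$. We shall use Talagrand's inequality $\cW_2^2(\alpha,\cN(0,I))\le2\KL(\alpha\|\cN(0,I))$ \cite{talagrand}.

\begin{lemma}\label{lem:w2}
For $m\le n$,
\begin{equation}\label{eq:w2}
\mathsf w_n\le e^{-c(t_n-t_m)}\mathsf w_m+C+C\sum_{k=m}^{n-1}\mathsf e_k .
\end{equation}
Moreover, for every probability measure $\alpha$ and every $m$,
\begin{equation}\label{eq:t2}
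\cW_2^2(\alpha,\nu_m)\le C\bigl(1+\KL(\alpha\|\nu_m)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Couple $\widehat Z_k$ and $Z_k$ optimally. Conditionally on this pair, couple $\widehat\xi_k$ optimally with a standard Gaussian $\xi_k$, so that $\E|\widehat\xi_k-\xi_k|^2\le2\mathsf e_k$. Write $\Delta_k=\widehat Z_k-Z_k$. By Lemma~\ref{lem:normal},
\[
|v_{k,j}(\widehat Z_k)-v_{k,j}(Z_k)|\le\vartheta_j|\Delta_{k,j}|+2(\vartheta_j|Z_{k,j}|+\mu_j).
\]
Consequently,
\[
|\Delta_{k+1,j}|\le(1-c\eta_{k,j})|\Delta_{k,j}|+2\eta_{k,j}(\vartheta_j|Z_{k,j}|+\mu_j)+\sqrt{2\eta_{k,j}}\,|\widehat\xi_{k,j}-\xi_{k,j}|.
\]
Apply \eqref{eq:convex}, use $ch_k\le\eta_{k,j}\le a_jh_k$, and sum over $j$:
\[
\mathsf w_{k+1}\le(1-ch_k)\mathsf w_k+Ch_k\sum_ja_j(\vartheta_j^2\,\E Z_{k,j}^2+\mu_j^2)+C\mathsf e_k\le(1-ch_k)\mathsf w_k+Ch_k+C\mathsf e_k .
\]
Iterating gives \eqref{eq:w2}.

We prove \eqref{eq:t2} first for $m=0$. We have $Z_{0,j}=x_{\iota j}+y_{\iota j}\xi_j$, where $\xi$ is standard Gaussian and
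\[
|x_{ij}|\le\mu_j,\qquad 0<y_{ij}\le C,\qquad |y_{ij}-y_{lj}|^2\le\delta_j/\sigma_j .
\]
Reweight the law of $(\iota,\xi)$ by $(d\alpha/d\nu_0)(Z_0)$, and call the resulting pair $(\widehat\iota,\widehat\xi)$. By the chain rule and Talagrand's inequality given $\widehat\iota$, we can couple it with a standard Gaussian $\xi$ so that $\E|\widehat\xi-\xi|^2\le2\KL(\alpha\|\nu_0)$. Draw $\iota$ independently. We obtain a coupling of $\alpha$ and $\nu_0$ whose $j$th coordinates differ by at most
\[
2\mu_j+C|\widehat\xi_j-\xi_j|+(\delta_j/\sigma_j)^{1/2}|\xi_j| .
\]
Squaring and summing proves the case $m=0$.

For general $m$, reweight the law of $(Z_0,\dots,Z_m)$ by $(d\alpha/d\nu_m)(Z_m)$. The result is a Markov chain with final law $\alpha$ and with $\mathsf H_0+\sum_{k<m}\mathsf e_k=\KL(\alpha\|\nu_m)$. Apply \eqref{eq:w2} to this chain, and then the case $m=0$.
\end{proof}

The next lemma converts a transport bound into an entropy bound, through a shifted coupling \cite{atw,ac}.

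\begin{lemma}\label{lem:harnack}
If $1\le t_n-t_k\le2$, then for every probability measure $\alpha$,
\[
\KL\bigl(\Law(\widehat Z_n)\,\|\,\alpha Q_{k,n}\bigr)\le C\Bigl(1+\mathsf w_k+\cW_2^2(\alpha,\nu_k)+\sum_{l=k}^{n-1}\mathsf e_l\Bigr).
\]
\end{lemma}

\begin{proof}
Couple $Z'_k\sim\alpha$ optimally with $\widehat Z_k$, conditionally independently of the later states given $\widehat Z_k$. The difference $\Delta=Z_k'-\widehat Z_k$ satisfies $\E|\Delta|^2\le2\mathsf w_k+2\cW_2^2(\alpha,\nu_k)$. Define
\[
Z'_l=\widehat Z_l+\frac{t_n-t_l}{t_n-t_k}\,\varphi_{l-1}\cdots\varphi_k\Delta,\qquad k\le l\le n .
\]
Then $Z_n'=\widehat Z_n$, and $Z'$ satisfies \eqref{eq:chain} with noise $\widehat\xi_l+\beta_l$, where
\[
(I-\varphi_l^2)^{1/2}\beta_l=\eta_l\bigl(v_l(\widehat Z_l)-v_l(Z_l')\bigr)-\frac{h_l}{t_n-t_k}\,\varphi_l\cdots\varphi_k\Delta .
\]
For a random vector $\xi$ and a fixed vector $\beta$,
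\begin{align*}
\KL(\Law(\xi+\beta)\|\cN(0,I))&=\KL(\Law(\xi)\|\cN(0,I))+\beta\cdot\E\xi+\tfrac12|\beta|^2\\
&\le2\KL(\Law(\xi)\|\cN(0,I))+|\beta|^2,
\end{align*}
since Talagrand's inequality bounds $|\E\xi|^2$ by twice the relative entropy. Apply this conditionally on $(\Delta,\widehat Z_k,\dots,\widehat Z_l)$. By the chain rule, convexity and data processing, the divergence in the statement is at most $\sum_l(2\mathsf e_l+\E|\beta_l|^2)$.

Since $1-\varphi_{l,j}^2\ge\eta_{l,j}\ge ch_l$ and $\eta_{l,j}\le a_jh_l$,
\[
|\beta_l|^2\le Ch_l\Bigl(|A^{1/2}v_l(\widehat Z_l)|^2+|A^{1/2}v_l(Z'_l)|^2+|\Delta|^2\Bigr).
\]
As $a_j\vartheta_j^2\le C$, for all $x$ and $z$ we have
\[
|A^{1/2}v_l(x)|^2\le C|x-z|^2+C\sum_ja_j(\vartheta_j^2z_j^2+\mu_j^2).
\]
Take for $z$ a copy of $Z_l$ optimally coupled with $\widehat Z_l$. This gives $\E|\beta_l|^2\le Ch_l(1+\mathsf w_l+\E|\Delta|^2)$. Sum over $l$ and bound $\mathsf w_l$ by \eqref{eq:w2}.
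\end{proof}

\paragraph{Hypercontractivity of the Scheme.}
Below, norms of $f$ are taken with respect to $\nu_n$, and norms of $Q_{m,n}f$ with respect to $\nu_m$.

\begin{lemma}\label{lem:hyper}
There are $r>2$ and $\tau\ge2$, depending only on $K,\Lambda_0,\Theta_0,a_*$, such that $\|Q_{m,n}f\|_{2r}\le\|f\|_r$ for all bounded $f\ge0$ whenever $t_n-t_m\ge\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound with a constant factor.}
Let $t_n-t_m\ge2$. As $h_{\max}\le1$, there is $k\ge m$ with $1\le t_n-t_k\le2$. Combine Lemma~\ref{lem:harnack} for $\alpha=\nu_k$ with Lemma~\ref{lem:w2}. For some constant $p\ge2$, every chain $\widehat Z$ satisfies
\[
\frac1p\mathsf H_n\le1+e^{-c(t_n-t_m)}\mathsf H_m+\sum_{l=m}^{n-1}\mathsf e_l .
\]
Take $t_n-t_m$ so large that the exponential is at most $1/(4p)$. Let $f$ be bounded above and away from zero. Let $\widehat Z$ have the law of $(Z_m,\dots,Z_n)$ reweighted in proportion to $(Q_{m,n}f)(Z_m)^{4p-1}f(Z_n)$. For this Markov chain,
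\[
\frac1{4p}\mathsf H_m=\E\log Q_{m,n}f(\widehat Z_m)-\log\|Q_{m,n}f\|_{4p},\qquad
\sum_l\mathsf e_l=\E\log f(\widehat Z_n)-\E\log Q_{m,n}f(\widehat Z_m).
\]
The variational formula for relative entropy gives $\mathsf H_n/p\ge\E\log f(\widehat Z_n)-\log\|f\|_p$. Therefore
\begin{equation}\label{eq:hyperbounded}
\|Q_{m,n}f\|_{4p}\le e\,\|f\|_p .
\end{equation}
By monotone approximation and positivity, this extends to all $f\in L^p(\nu_n)$.

\emph{Step 2: mixing.}
Fix $\epsilon\in(0,1)$. Let $\chi$ be a signed measure of total mass zero with $|\chi|\le2\nu_k$. Suppose that its positive part has mass at least $\epsilon$. The normalized positive and negative parts $\alpha^\pm$ then satisfy $\KL(\alpha^\pm\|\nu_k)\le\log(2/\epsilon)$. If $1\le t_l-t_k\le2$, then \eqref{eq:t2} and Lemma~\ref{lem:harnack}, with zero costs, give
\[
\KL(\alpha^+Q_{k,l}\,\|\,\alpha^-Q_{k,l})\le C_\epsilon:=C\bigl(1+\log(2/\epsilon)\bigr).
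\]
The Bretagnolle--Huber inequality states that $\mathrm{TV}\le1-\frac12e^{-\KL}$ \cite[Lemma 2.6]{tsybakov}. Hence $Q_{k,l}$ multiplies the mass of the positive part by at most $1-\frac12e^{-C_\epsilon}$. Markov kernels never increase this mass, and the domination $|\chi Q_{k,l}|\le2\nu_l$ persists. The mass therefore falls below $\epsilon$ after a time that depends only on $\epsilon$ and $C$.

Write $Q^0f=Q_{m,n}f-\nu_n(f)$. For $|f|,|g|\le1$ and $\chi=(g-\nu_m(g))\nu_m$, we have $\nu_m(g\,Q^0f)=(\chi Q_{m,n})(f)$. Thus $\|Q^0\|_{\infty\to1}\to0$ as $t_n-t_m\to\infty$, uniformly in $d$, $T$, $m$ and the mesh.

\emph{Step 3: removal of the constant factor.}
This is the argument of Glimm \cite{glimm}. Since $\|Q^0\|_{\infty\to\infty}\le2$, Step 2 gives $\|Q^0\|_{\infty\to4p}\to0$. Put $r=2p$. Riesz--Thorin interpolation with \eqref{eq:hyperbounded} gives $\|Q^0\|_{r\to2r}\to0$, and in particular $\|Q^0\|_{r\to r}\to0$. Interpolating once more with $\|Q^0\|_{1\to1}\le2$ gives $\|Q^0\|_{2\to2}\to0$. For any $\epsilon\in(0,1)$, we can thus choose $\tau$ so that $\|Q^0\|_{r\to2r}$ and $\|Q^0\|_{2\to2}$ are at most $\epsilon$.

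There are $c_r,C_r>0$ such that, for all $y\ge-1$,
\[
(1+y)^r\ge1+ry+c_r(y^2+|y|^r),\qquad (1+y)^{2r}\le1+2ry+C_r(y^2+|y|^{2r}).
\]
By homogeneity, assume $f=1+g$ with $\nu_n(g)=0$, and put $S=\|g\|_2^2+\|g\|_r^r$. Then
\[
\|Q_{m,n}f\|_{2r}^{2r}\le1+C_r\epsilon^2(S+S^2)\le(1+c_rS)^2\le\|f\|_r^{2r},
\]
provided that $C_r\epsilon^2\le\min\{2c_r,c_r^2\}$.
\end{proof}

\paragraph{Entropy Contraction and Conclusion.}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\widehat Z$ be the chain of Proposition~\ref{prop:step}, started from $\rho_0$ and written in the normalized variables. Then $\mathsf H_n=\KL(\rho_{t_n}\|\Law(Y_{t_n}))$ and $\mathsf H_0=0$. By Proposition~\ref{prop:spectral}(a) and $T\ge1$,
\begin{equation}\label{eq:cost}
\mathsf e_k\le Ch_k(T^{-2}+h_k^2).
\end{equation}
Suppose that $T\ge T_0$ and $t_n-t_m\ge\tau$, and let $f$ be bounded. Use the variational formula first for the transition from $m$ to $n$ and then at time $m$, and apply Lemma~\ref{lem:hyper}:
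\begin{align*}
\E f(\widehat Z_n)-\sum_{k=m}^{n-1}\mathsf e_k&\le\E\log(Q_{m,n}e^f)(\widehat Z_m)\\
&\le\frac{\mathsf H_m}{2r}+\log\|Q_{m,n}e^f\|_{2r}\le\frac{\mathsf H_m}{2r}+\frac1r\log\nu_n(e^{rf}).
\end{align*}
Multiplying by $r$ and taking the supremum over $f$ gives
\[
\mathsf H_n\le\frac12\mathsf H_m+r\sum_{k=m}^{n-1}\mathsf e_k .
\]
Iterate backwards from $n$ over windows with lengths in $[\tau,\tau+1]$. On the remaining initial window, of length less than $\tau$, use the chain-rule bound $\mathsf H_m\le\sum_{k<m}\mathsf e_k$. We obtain
\[
\mathsf H_n\le C\sum_{k<n}e^{-c(t_n-t_k)}\mathsf e_k .
\]
For $1\le T<T_0$, the same inequality follows from the chain rule alone, after enlarging $C$. Inserting \eqref{eq:cost} and using $\sum_{k<n}e^{-c(t_n-t_k)}h_k\le1/c$ proves both claims.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:lower} and \ref{prop:nogap}}\label{app:lower}

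In both propositions the coordinates decouple. By data processing, it suffices to bound the error in one coordinate from below.

\paragraph{The Annealing Lag.}
If $M_j=0$, the scheme integrates coordinate $j$ exactly, on any mesh. As in \cite[Appendix A.1]{bgsh}, this coordinate is centered Gaussian, and its variance solves $p'=2\gamma_j(1-p/b_{t,j})$ with $p(0)=b_{0,j}$. Hence
\[
p(T)-\sigma_j=\frac{\lambda_j}T\int_0^T\exp\Bigl(-\int_t^T\frac{2\gamma_j}{b_{s,j}}\,ds\Bigr)dt\ge\lambda_j\,\frac{1-e^{-2a_jT}}{2a_jT}.
\]
For $y\ge0$, we have $\KL(\cN(0,1)\|\cN(0,1+y))=\int_0^y\frac{x\,dx}{2(1+x)^2}\ge\frac1{16}\min\{1,y\}^2$. For $d\ge j$, it follows that
\begin{equation}\label{eq:lag}
\KL(\rho_\star\,\|\,\Law(Y_T))\ge\frac1{16}\min\Bigl\{1,\ \frac{\lambda_j}{\sigma_j}\,\frac{1-e^{-2a_jT}}{2a_jT}\Bigr\}^2 .
\end{equation}
Taking $j=2$ proves the first claim of Proposition~\ref{prop:lower}.

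For Proposition~\ref{prop:nogap}, choose distinct indices $j_k$ with $a_{j_k}\le2^{-k}$. Put $\lambda_{j_k}=\sigma_{j_k}a_{j_k}^{1/2}/k$, and $\lambda_j=0$ for the other indices. Then $K=\sum_kk^{-2}$. At $T_k=1/a_{j_k}\ge2^k$, the right side of \eqref{eq:lag} with $j=j_k$ is at least an absolute constant times $1/(k^2T_k)$. Since $k\le\log_2T_k$, Proposition~\ref{prop:nogap} follows.

\paragraph{A Test Function for the Discretization Bias.}
It remains to prove the second claim of Proposition~\ref{prop:lower}. We expand the weak error in the first coordinate, in the manner of \cite{talay}. Constants may now depend on the target and the spectra, but not on $T$, $h$, $n$ or $d$. After rescaling space and time, we may take $\sigma_1=\gamma_1=1$, with $T$ bounded below by a positive constant.

Let $\rho$ be the target density in this coordinate, and $s(y)=-y+G(y)$ its score. The function $G$ and its derivatives are bounded, and $G'>0$ because it is the conditional variance of the nonconstant variable $M_1$. Put
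\[
\mathcal Lf=f''+sf',\qquad \mathcal Df=\tfrac12(s^2-1)f''+sf'''+\tfrac12f'''' .
\]

\begin{lemma}\label{lem:eigen}
There are $\ell>0$ and a smooth function $f$, of polynomial growth together with all its derivatives, such that $\mathcal Lf=-\ell f$, $\rho(f)=0$ and $\rho(\mathcal Df)\ne0$.
\end{lemma}

\begin{proof}
The operator $-\mathcal L$ is unitarily equivalent to a Schr\"odinger operator whose potential $s^2/4+s'/2$ tends to infinity. So $L^2(\rho)$ has an orthonormal basis of smooth eigenfunctions with $f'\in L^2(\rho)$. Only the constants have eigenvalue zero.

We first check that every eigenfunction $f$, with eigenvalue $\ell$, grows polynomially. Choose an integer $k>\ell$. Then choose $y_0>0$ so that $(\mathcal L+\ell)y^k\le0$ and $-s\ge2\sqrt{\ell+1}$ on $[y_0,\infty)$. On this half-line, let $z=(\pm f-Cy^k)_+$, with $C$ so large that $z(y_0)=0$. Testing $(\mathcal L+\ell)(\pm f-Cy^k)\ge0$ against $z$ gives $\|z'\|^2\le\ell\|z\|^2$ in $L^2([y_0,\infty),\rho)$. On the other hand,
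\[
2\sqrt{\ell+1}\,\|z\|^2\le-\int_{y_0}^\infty z^2\rho'\,dy\le2\|z\|\,\|z'\| .
\]
Hence $z=0$, and $|f|\le Cy^k$ on $[y_0,\infty)$. Next, $\rho(y)f'(y)=\ell\int_y^\infty f\rho$, and $\rho(y+x)\le e^{-x}\rho(y)$ for $y\ge y_0$ and $x\ge0$. So $f'$ also grows polynomially. The same argument applies on the left, and the eigenvalue equation bounds the higher derivatives.

Integration by parts gives $\rho(f'''')=-\rho(sf''')=\rho((s'+s^2)f'')$. Therefore
\[
\rho(\mathcal Df)=-\tfrac12\rho(G'f'')=-\tfrac12\int f\,(G'\rho)''\,dy .
\]
The function $(G'\rho)''/\rho$ belongs to $L^2(\rho)$ and has mean zero. It is nonzero, because $G'\rho$ is positive and integrable and so cannot be affine. Some nonconstant eigenfunction is thus not orthogonal to it.
\end{proof}

\paragraph{Expansion of the Error and Conclusion.}
Take a uniform mesh with a small step $h$, and put $\eta=1-e^{-h}$. Let $\nu_n$ now denote the law of $Y_{t_n,1}$. Since $|\psi_nG_{t_n}|\le(1-\phi_n)\overline m_1$, this variable is the sum of a centered Gaussian of bounded variance and a term bounded by $\overline m_1$. Each of its moments is therefore bounded uniformly.

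By \eqref{eq:kernel}, one step from $y$ is Gaussian with
\[
\text{mean}\quad y+\eta s(y)+O\bigl(h\kappa_{t_n}(1+|y|)\bigr),\qquad \text{variance}\quad 2\eta-\eta^2+O(h\kappa_{t_n}).
\]
Let $f$ be given by Lemma~\ref{lem:eigen}. A Taylor expansion with a sixth-order remainder gives
\begin{equation}\label{eq:weak}
\nu_{n+1}(f)=(1-\ell\eta)\,\nu_n(f)+\eta^2\nu_n(\mathcal Df)+O(h^3+h\kappa_{t_n}).
\end{equation}
The squared Hellinger distance is at most the KL divergence. By the Cauchy--Schwarz inequality, any two probability measures therefore satisfy
\begin{equation}\label{eq:hellinger}
|\alpha(g)-\nu(g)|^2\le2\bigl(\alpha(g^2)+\nu(g^2)\bigr)\KL(\alpha\|\nu).
\end{equation}
Theorem~\ref{thm:sharp} applies, since $\Lambda_0$ and $\Theta_0$ each have a single nonzero term. With \eqref{eq:hellinger}, it gives $\nu_n(\mathcal Df)=\rho_{t_n}(\mathcal Df)+O(h+1/T)$. The heat equation gives $\rho_{t_n}(\mathcal Df)=\rho(\mathcal Df)+O(\kappa_{t_n})$. Since $\kappa_{t_n}\ge h/T$ for $n<N$, \eqref{eq:weak} becomes
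\[
\nu_{n+1}(f)=(1-\ell\eta)\,\nu_n(f)+\eta^2\rho(\mathcal Df)+O\Bigl(h^3+h\,\frac{T-t_n}T\Bigr).
\]
For small $h$, we have $0\le1-\ell\eta\le e^{-\ell h/2}$. Summing the recursion yields
\[
\nu_N(f)=\frac{\rho(\mathcal Df)}\ell\,h+O\Bigl(h^2+\frac1T\Bigr).
\]
Since $\rho(f)=0$, \eqref{eq:hellinger} bounds $|\nu_N(f)|$ by $C\KL(\rho_\star\|\Law(Y_T))^{1/2}$. As $\rho(\mathcal Df)\ne0$, there is $h_*>0$ such that, for $h\le h_*$,
\[
h^2\le C\Bigl(\KL(\rho_\star\,\|\,\Law(Y_T))+\frac1{T^2}\Bigr).
\]
By the first claim, $T^{-2}$ is itself at most a constant times this divergence. This completes the proof of Proposition~\ref{prop:lower}. \qed

\end{document}
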